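# Federated Conditional Stochastic Optimization: Optimal Parallel Speedup by Prefetching Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated conditional stochastic optimization, each sampled task belongs to one worker, and only that worker can draw its conditional samples. For $N=O(\epsilon^{-1})$ workers, Wu et al. find an $\epsilon$-stationary point with $O(N^{-1}\epsilon^{-5})$ sequential oracle calls per worker and $O(\epsilon^{-2})$ communication rounds. Multilevel Monte Carlo lowers the total work to $\tilde O(\epsilon^{-4})$, but its largest tasks cannot be divided among workers, so its parallel time remains of order $\epsilon^{-4}$.

We propose Pre-FCSG, which prepares each task over many rounds before using it. It needs $\tilde O(N^{-1}\epsilon^{-4})$ parallel time and $O(\tau\epsilon^{-2}+N\epsilon^{-1})$ rounds, where $\tau=O(1)$ measures the dissimilarity of the workers. No higher-order smoothness is required.

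We also prove matching lower bounds. Every algorithm needs time $\Omega(\epsilon^{-3})$, however many workers it has. Among algorithms that query each outer function in a single batch, the optimal time with $R\gtrsim 1+\tau\epsilon^{-2}$ rounds is $\tilde\Theta(\epsilon^{-4}/\min\{N,1+\epsilon R,\epsilon^{-1}\})$.

## 1 Introduction

Meta-learning, invariant learning and AUPRC maximization apply a nonlinear loss to an expectation that depends on a sampled task. When the tasks are held by $N$ workers, they lead to the federated conditional stochastic optimization (CSO) problem

$$
\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{n=1}^N F^n(x),\qquad
F^n(x)=\mathbb E_{\xi^n}f^n_{\xi^n}\big(\mathbb E_{\eta^n\mid\xi^n}\,g^n_{\eta^n}(x,\xi^n)\big).\tag{1}
$$

The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. An algorithm runs for $R$ rounds, and each worker makes at most $K$ oracle calls per round. We call the per-worker budget $KR$ the *parallel time*.

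Wu et al. [1] introduced Problem (1). Their main result, for the algorithm Acc-FCSG-M, gives $KR=O(N^{-1}\epsilon^{-5})$ and $R=O(\epsilon^{-2})$ [1, Theorem 4.7 and Corollary 4.8]. It takes $\Theta(1/(N\epsilon))$ local steps per round. It therefore applies for $N=O(\epsilon^{-1})$, and its time is at best of order $\epsilon^{-4}$.

On one machine, multilevel Monte Carlo (MLMC) needs only $\tilde O(\epsilon^{-4})$ calls [3]. Dividing its tasks among workers divides the *average* load by $N$. However, every gradient estimate contains a task with about $\epsilon^{-2}$ conditional samples, and all workers must wait for the owner of that task. Over $\epsilon^{-2}$ steps, the time is again of order $\epsilon^{-4}$. This raises a question: *can many workers solve Problem (1) polynomially faster than the best single-machine method, and how much communication does that take?*

We answer both parts. Our contributions are as follows.

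1. We propose Pre-FCSG. For $N=O(\epsilon^{-1})$, it has time $\tilde O(N^{-1}\epsilon^{-4})$. Up to logarithms, this improves on [1] by a factor $\epsilon^{-1}$ and on distributed MLMC by a factor $N$.
2. The same run uses $O(\tau\epsilon^{-2}+N\epsilon^{-1})$ rounds. This is always $O(\epsilon^{-2})$, and it is smaller when the workers are similar and $N\ll\epsilon^{-1}$.
3. We show that every randomized algorithm needs time $\Omega(\epsilon^{-3})$, even with arbitrarily many identical workers. Pre-FCSG attains this up to logarithms with $\epsilon^{-1}$ workers.
4. For algorithms that query each outer function in one batch, we determine the trade-off between workers, rounds and time up to a factor $\log^2(1/\epsilon)$.

## 2 Related Work

### 2.1 Conditional Stochastic Optimization

Hu et al. [2] obtained single-machine complexities $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$. Their lower bounds concern an oracle that returns a biased gradient, so they do not restrict methods that combine conditional samples in other ways. Using MLMC [7], Hu, Chen and He [3] reached $\tilde O(\epsilon^{-4})$. Smaller exponents are known under additional smoothness of the outer function [4, 6]. Şen, Hu and Kuhn [5] recently extended MLMC gradients to several conditional stages.

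These works count total samples. Ishikawa [8] observed that the highest MLMC level obstructs parallelism and proposed to refresh it rarely. His analysis assumes that the smoothness constants of the level differences decay geometrically, which our assumptions do not imply.

### 2.2 Compositional and Federated Optimization

Tracking an inner value along the iterates is standard in compositional optimization [9], including problems with finitely many inner functions [10]. Our tracking recursion is STORM [11] with the weights $1/i$ of ROOT-SGD [12], and we normalize steps as in SPIDER [13]. What differs is the schedule. A task is tracked without influencing the iterates, used once, and discarded. It therefore stays independent of the point at which it is used.

We work in the intermittent communication model [14]. Letting one worker take corrected local steps under second-order similarity follows [15, 16]. Our lower bounds build on the chains and smooth progress indicators of [18, 19]. The bound on rounds alone adapts the alternating-worker argument of [16, 17]. The new ingredient is a sequence of task-specific keys, each of which must be assembled by a single worker.

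## 3 Preliminary

Write $g^n(x,\xi)=\mathbb E_{\eta\mid\xi}\,g^n_\eta(x,\xi)$. Then

$$
\nabla F^n(x)=\mathbb E_{\xi}\mathbb E_{\eta\mid\xi}\big[\nabla g^n_\eta(x,\xi)^\top\nabla f^n_\xi(g^n(x,\xi))\big].\tag{2}
$$

Vectors carry the Euclidean norm and matrices the operator norm. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and omit $n$ and $\xi$ when they are clear.

**Table 1.** Complexities for $2\le N\le\epsilon^{-1}$. The lower bound is for single-use algorithms (Section 3.2), which include the three methods listed. Its term $N\epsilon^{-1}$ applies to algorithms with time $\tilde O(N^{-1}\epsilon^{-4})$, once $N$ exceeds a polylogarithmic factor.

| Algorithm | Parallel time $KR$ | Rounds $R$ |
|---|---|---|
| Acc-FCSG-M [1] | $O(N^{-1}\epsilon^{-5})$ | $O(\epsilon^{-2})$ |
| MLMC [3], tasks divided among workers | $\tilde O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| **Pre-FCSG** | $\tilde O(N^{-1}\epsilon^{-4})$ | $O(\tau\epsilon^{-2}+N\epsilon^{-1})$ |
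| **Lower bound** | $\Omega(N^{-1}\epsilon^{-4})$ | $\tilde\Omega(\tau\epsilon^{-2}+N\epsilon^{-1})$ |

### 3.1 Assumptions

All sample functions are continuously differentiable, and $F(x_0)-\inf F\le\Delta$. The following hold for every worker, every task $\xi$, and all $x,x'$.

**Assumption 3.1 (Smoothness).** The map $\nabla f_\xi$ is $S_f$-Lipschitz, and $\mathbb E_{\eta\mid\xi}\|\nabla g_\eta(x,\xi)-\nabla g_\eta(x',\xi)\|^2\le S_g^2\|x-x'\|^2$.

**Assumption 3.2 (Bounded gradient).** $\|\nabla f_\xi\|\le L_f$ and $\mathbb E_{\eta\mid\xi}\|\nabla g_\eta(x,\xi)\|^2\le L_g^2$.

**Assumption 3.3 (Bounded variance).** $\mathbb E_{\eta\mid\xi}\|g_\eta(x,\xi)-g(x,\xi)\|^2\le\sigma_g^2$.

These are the three assumptions of [1], with the conditioning on $\xi$ and the mean-square smoothness used in its proofs made explicit. The first two hold whenever the sample functions are Lipschitz and Lipschitz smooth, as in [2]. Set

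$$
S=S_gL_f+S_fL_g^2,\qquad A=L_g\max\{L_f,S_f\sigma_g\}.
$$

By (2), each $\nabla F^n$ is $S$-Lipschitz. Let $\tau$ be a common Lipschitz constant of the maps $\nabla F^n-\nabla F$. This is not an additional assumption, because $\tau=2S$ is always valid. Identical workers have $\tau=0$.

### 3.2 Oracle and Communication Model

Each worker has an i.i.d. sequence of tasks and, for each task, an i.i.d. sequence of conditional samples. It accesses its own samples by index, through two kinds of unit-cost calls:

- An *inner call* returns $g_\eta(x,\xi)$ and $\nabla g_\eta(x,\xi)$.
- An *outer call* returns $f_\xi(y)$ and $\nabla f_\xi(y)$.

A query may depend on shared randomness, on all answers from earlier rounds, and on the worker's own earlier answers in the current round. The output may depend on all answers. Samples may be revisited.

An algorithm is *single-use* if, for each task, all its outer queries are selected together before any of them is answered. Inner calls are unrestricted. This imposes the batched-query convention of [19] on the outer function only. The algorithms of [1, 2, 3] are single-use, and so is ours.

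## 4 Proposed Algorithm

### 4.1 Federated Conditional Stochastic Gradient with Prefetching (Pre-FCSG)

Let $0<\epsilon\le A$. The algorithm takes a power of two $P\le N$, which will be its speedup, and a number $q\ge1$ of local steps. They must satisfy

$$
(P-1)q\le \frac{A}{2\epsilon},\qquad (q-1)\tau\le \frac S{10}.\tag{3}
$$

Let $M$ be the least power of two with $M\ge(140A/\epsilon)^2$, and put

$$
\gamma=\frac{\epsilon}{2S},\quad I=\Big\lceil\frac{8S\Delta}{q\epsilon^2}\Big\rceil,\quad R=2I+P-1,\quad \Lambda=1+\log_2M,\quad B_m=\frac{\Lambda M}{m}.
$$

There are $I$ phases of $q$ steps. Phase $r$ starts at the *anchor* $z_r=x_{rq}$, and its *leader* is worker $1+(r\bmod P)$. We set $z_r=x_0$ for $r<0$.

**Trackers.** A tracker for a task due in phase $r$ follows the anchors $w_i=z_{r-P+i}$, $1\le i\le P$. In phase $r-P+i$, it draws a conditional sample $\eta_i$ and computes

$$
y_1=g_{\eta_1}(w_1),\qquad y_i=g_{\eta_i}(w_i)+\big(1-\tfrac1i\big)\big(y_{i-1}-g_{\eta_i}(w_{i-1})\big)\quad(i\ge2).\tag{4}
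$$

Its value at a point $x$ of phase $r$ is $y(x)=y_P+g_{\eta_P}(x)-g_{\eta_P}(z_r)$.

For a power of two $m\ge P$, let $Y_m(x)$ be the average of $m/P$ independent trackers for the same task. For $m<P$, let $Y_m(z_r)$ be the mean of $m$ fresh samples $g_\eta(z_r)$, computed in phase $r$. With one more independent conditional sample $\eta_0$, define

$$
h_m(x)=\nabla g_{\eta_0}(x,\xi)^\top\nabla f_\xi(Y_m(x)).
$$

**Jobs.** Each job draws its own task and conditional samples. There are two kinds.

- An *anchor job* has size $m\in\{1,2,4,\dots,M\}$ and returns $h_m(z_r)-h_{m/2}(z_r)$, where $h_{1/2}=0$. Each phase has $B_m$ anchor jobs of size $m$, hosted by random workers.
- A *local job* for step $t$ of phase $r$ has size $m\in\{P,2P,\dots,M\}$. It returns $\delta_m-\delta_{m/2}$, where $\delta_m=h_m(x_t)-h_m(z_r)$ for $m\ge P$ and $\delta_{P/2}=0$. Each step has $B_m$ local jobs of size $m$, hosted by the leader.

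The *multilevel sum* of a collection of jobs is obtained by averaging the results of each size and adding these averages. Finally, let

$$
K_0=\frac{6M}{P}\big(2\Lambda^2+\log(100PR)\big).
$$

**Algorithm 1: Pre-FCSG**

1. Assign all anchor jobs to independent uniform workers. Redraw the whole assignment until no worker has more than $K_0$ anchor-job calls in any round. This uses no oracle calls.
2. Draw $t_1,t_2$ independently and uniformly from $\{0,\dots,qI-1\}$.
3. For $r=-P+1,\dots,-1$, spend one round on the tracker updates (4) of phase $r$.
4. For $r=0,\dots,I-1$:
   - *First round.* All workers receive $z_r$, perform the tracker updates of phase $r$, and finish the anchor jobs due in this phase. The server forms their multilevel sum $\bar v_r$.
   - *Second round.* For $t=rq,\dots,rq+q-1$, the leader adds the multilevel sum of the local jobs for step $t$ to $\bar v_r$, obtaining $v_t$. It sets $x_{t+1}=x_t-\gamma v_t/\|v_t\|$, with $0/0=0$. At the end it sends $z_{r+1}$ to the server.
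5. Output $\hat x=x_{\hat t}$, where $\hat t\in\{t_1,t_2\}$ has the smaller $\|v_t\|$.

Each worker sends and receives $O(d)$ numbers per round.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and condition (3), Pre-FCSG satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. In every run,*

$$
R=O\Big(\frac{S\Delta}{q\epsilon^2}+P\Big),\qquad
K\le K_0+\frac{9q\Lambda^2M}{P}=O\Big(\frac{A^2}{P\epsilon^2}\big(q\Lambda^2+\log R\big)\Big).
$$

**Corollary 4.2.** *Let $N\le A/(2\epsilon)$. Take $P\in(N/2,N]$ and $q=\min\{\lfloor A/(2N\epsilon)\rfloor,\,1+\lfloor S/(10\tau)\rfloor\}$, where the second entry is infinite if $\tau=0$. Then*

$$
KR=\tilde O\Big(\frac{S\Delta A^2}{N\epsilon^4}+\frac{A^3}{N\epsilon^3}\Big),\qquad
R=O\Big(\frac{\tau\Delta}{\epsilon^2}+\frac{NS\Delta}{A\epsilon}+N\Big).
$$

**Remark 4.3.** With no similarity information, take $\tau=2S$ and $q=1$. Then $R=O(\epsilon^{-2})$ and $K=\tilde O(N^{-1}\epsilon^{-2})$, compared with $K=\Theta(N^{-1}\epsilon^{-3})$ in [1]. For large $N$, a worker does much less in one round than evaluate a single inner batch of size $\epsilon^{-2}$.

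## 5 Lower Bounds

For $\tau\in[0,4]$, let $\mathcal C(N,\tau)$ consist of the instances, in all dimensions, with dissimilarity at most $\tau$, $x_0=0$, and $L_f=L_g=S_f=S_g=\sigma_g=\Delta=1$. The value $\tau=4$ imposes no similarity.

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that a randomized algorithm with parameters $K,R$ achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance of $\mathcal C(N,\tau)$. Then:*

- *(a) $KR\ge c\epsilon^{-3}$.*
- *(b) If $N\ge2$, then $R\ge c\tau\epsilon^{-2}$.*
- *(c) If the algorithm is single-use, then $KR\ge c\epsilon^{-4}/\min\{N,1+\epsilon R\}$.*
- *(d) If all inner calls for each task fall within one round, then $K\ge c\epsilon^{-2}$.*

**Corollary 5.2.** *Let $\epsilon\le\epsilon_0$ and $\bar R\ge320(1+\tau\epsilon^{-2})$. Let $\mathsf T$ be the least parallel time of a single-use algorithm that solves $\mathcal C(N,\tau)$ in at most $\bar R$ rounds. For an absolute constant $C'$,*

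$$
\frac{c\,\epsilon^{-4}}{\min\{N,\,1+\epsilon\bar R,\,\epsilon^{-1}\}}\ \le\ \mathsf T\ \le\ \frac{C'\epsilon^{-4}\log^2(1/\epsilon)}{\min\{N,\,1+\epsilon\bar R,\,\epsilon^{-1}\}}.
$$

**Remark 5.3.** For $N\ge\epsilon^{-1}$ and $\tau=4$, parts (a) and (b) show that Pre-FCSG is optimal among *all* algorithms in the model, in rounds and, up to logarithms, in time. Parts (b) and (d) show that a method which processes each task within one round needs time $\Omega(\epsilon^{-4})$ on this class. Carrying tasks across rounds is therefore necessary.

Part (a) also separates CSO from ordinary stochastic optimization, where minibatch SGD on $\epsilon^{-2}$ workers has time $O(\epsilon^{-2})$.

## 6 Conclusion

Preparing tasks ahead of their use gives federated CSO a linear speedup over the single-machine rate $\tilde O(\epsilon^{-4})$. The speedup continues up to $\epsilon^{-1}$ workers, where the time reaches a floor of order $\epsilon^{-3}$.

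**Limitation.** A factor $\log^2(1/\epsilon)$ separates our bounds, and Theorem 5.1(c) is proved only for single-use algorithms. We improve parallel time and communication, while the total work at linear speedup is that of single-machine MLMC. Workers must store the trackers of pending jobs. We treat the unconstrained problem and report no experiments.

## A Proof of Pre-FCSG Algorithm

We first analyze the *unconditioned* algorithm, which keeps its first host assignment whatever the loads are. In this version, different jobs have independent randomness. Algorithm 1 is this version conditioned on the event that the assignment is accepted.

Put $\sigma=A/(L_gS_f)\ge\sigma_g$. Condition (3) and $\epsilon\le A$ give $P\le A/\epsilon$, so $M\ge140^2P^2$. If $P\ge2$, then $Pq\le A/\epsilon$, and hence

$$
Pq\gamma\le\frac A{2S}\le\frac{\sigma}{2L_g}.\tag{5}
$$

### A.1 Proofs of the Intermediate Lemmas

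**Lemma A.1.** *Fix a task and deterministic points $w_1,\dots,w_P,x$ with $\|w_i-w_{i-1}\|\le q\gamma$ and $\|x-w_P\|\le q\gamma$. If $m<P$, take $x=w_P$. Let $h_\infty(x)=\nabla g_{\eta_0}(x)^\top\nabla f_\xi(g(x))$. Then*

$$
\|Y_m(x)-g(x)\|_{L^2}\le\frac{2\sigma}{\sqrt m},\qquad \|h_m(x)-h_\infty(x)\|_{L^2}\le\frac{2A}{\sqrt m}.
$$

*Proof.* If $m<P$ or $P=1$, then $Y_m(x)$ is an ordinary sample mean, and the first bound follows from Assumption 3.3.

Now let $m\ge P\ge2$. Integrating Assumption 3.2 along a segment gives

$$
\|g_\eta(x')-g_\eta(x'')\|_{L^2}\le L_g\|x'-x''\|.\tag{6}
$$

Put $w_0=w_1$. Multiplying (4) by $i$ and summing yields

$$
Py_P=\sum_{i=1}^P\Big[g_{\eta_i}(w_i)+(i-1)\big(g_{\eta_i}(w_i)-g_{\eta_i}(w_{i-1})\big)\Big].
$$

The summands are independent, and their means telescope to $Pg(w_P)$. By (5) and (6), each centered summand has $L^2$ norm at most $\sigma+PL_gq\gamma\le3\sigma/2$.

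The increment $g_{\eta_P}(x)-g_{\eta_P}(w_P)$ has mean $g(x)-g(w_P)$ and centered $L^2$ norm at most $\sigma/(2P)$. Thus $y(x)$ is unbiased for $g(x)$, and

$$
\|y(x)-g(x)\|_{L^2}\le\frac{3\sigma}{2\sqrt P}+\frac\sigma{2P}\le\frac{2\sigma}{\sqrt P}.
$$

Averaging $m/P$ independent copies proves the first bound. Since $\eta_0$ is independent of $Y_m$ given the task, the second bound follows on multiplying by $L_gS_f$. ∎

**Lemma A.2.** *In the unconditioned algorithm, $e_t=v_t-\nabla F(x_t)$ satisfies $\|e_t\|_{L^2}\le\epsilon/5$ for every $t$.*

*Proof.* Let step $t$ belong to phase $r$, with leader $n$. A job does not affect the iterates until its result is used.

*Anchor jobs.* Condition on the randomness of all jobs due before phase $r$. This fixes the anchors through $z_r$. The anchor jobs due in phase $r$ keep their independent hosts and samples, so Lemma A.1 applies to them.

A job of size $m\ge2$ has $L^2$ norm at most $2(1+\sqrt2)A/\sqrt m\le5A/\sqrt m$. A job of size one has $L^2$ norm at most $L_fL_g\le A$. The variance of $\bar v_r$ is therefore at most

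$$
\sum_m\frac{25A^2}{mB_m}=\frac{25A^2}{M}.
$$

The variable $h_m(z_r)$ has the same conditional law in jobs of sizes $m$ and $2m$. The means thus telescope to $\mathbb Eh_M(z_r)$. Hosts are uniform, so (2) and Lemma A.1 place this mean within $2A/\sqrt M$ of $\nabla F(z_r)$. It follows that

$$
\|\bar v_r-\nabla F(z_r)\|_{L^2}\le7A/\sqrt M.\tag{7}
$$

*Local jobs.* Condition also on the anchor jobs due in phase $r$ and the local jobs for steps before $t$. This fixes $x_t$ and leaves the local jobs for step $t$ independent.

By Lemma A.1, a local job of size $m>P$ has $L^2$ norm at most $10A/\sqrt m$. For $m=P=1$, the norm is at most $2A$. For $m=P\ge2$, write

$$
\delta_P=\big(\nabla g_{\eta_0}(x_t)-\nabla g_{\eta_0}(z_r)\big)^\top\nabla f_\xi(y(x_t))
+\nabla g_{\eta_0}(z_r)^\top\big(\nabla f_\xi(y(x_t))-\nabla f_\xi(y(z_r))\big).
$$

By (5) and (6), $\|\delta_P\|_{L^2}\le(S_gL_f+S_fL_g^2)q\gamma\le A/(2P)$.

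The bound $10A/\sqrt m$ therefore holds for every size, and the multilevel sum has variance at most $100A^2/M$. Its mean is $\mathbb E\delta_M$, which is within $4A/\sqrt M$ of $\nabla F^n(x_t)-\nabla F^n(z_r)$. Hence

$$
\|v_t-\bar v_r-\nabla F^n(x_t)+\nabla F^n(z_r)\|_{L^2}\le14A/\sqrt M.\tag{8}
$$

*Dissimilarity.* Since $\|x_t-z_r\|\le(q-1)\gamma$, condition (3) gives

$$
\|\nabla F(z_r)+\nabla F^n(x_t)-\nabla F^n(z_r)-\nabla F(x_t)\|\le\tau(q-1)\gamma\le\epsilon/20.\tag{9}
$$

Remove the conditioning in (7) and (8), and add (7)–(9). This gives $\|e_t\|_{L^2}\le21\epsilon/140+\epsilon/20=\epsilon/5$. ∎

**Lemma A.3.** *A uniform host assignment is accepted with probability at least $49/50$. Under an accepted assignment, every worker makes at most $K_0+9q\Lambda^2M/P$ calls in every round.*

*Proof.* A tracker update costs at most two calls. Finishing an anchor job takes one Jacobian call and at most two outer calls. An anchor job of size $m$ therefore makes at most $3m+3\le6m$ calls in its lifetime.

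In one round, it makes at most $3m/P+3$ calls if $m>P$, and at most $3P/2+5$ calls otherwise. Both numbers are at most $\omega=6M/P$.

The number of calls that an anchor job makes in a phase depends only on its size and on how soon it is due. All phases have the same job sizes. The total anchor-job cost in one round is consequently at most the lifetime cost of one phase's jobs, which is at most $\sum_m6mB_m=6\Lambda^2M$.

Let $X$ be the anchor-job load of a fixed worker in a fixed round. It is a sum of independent variables in $[0,\omega]$, and $\mathbb EX\le\omega\Lambda^2P/N$. Using $e^s\le1+2s$ on $[0,1]$, and then convexity with $P/N\le1$, we get

$$
\mathbb E[e^{X/\omega}-1]\le e^{2\Lambda^2P/N}-1\le\frac PN e^{2\Lambda^2}.
$$

Since $e^{K_0/\omega}-1\ge50PR\,e^{2\Lambda^2}$, Markov's inequality gives $\Pr(X>K_0)\le1/(50NR)$. A union bound proves the first claim.

A worker leads at most once in any $P$ consecutive phases. In each phase, it therefore updates local-job trackers for at most one due phase. A local job has at most $3m/(2P)$ trackers. It costs at most $3m/P$ calls in a first round or a warm-up round, and at most $3m/P+6\le9m/P$ calls in the round in which it is finished. The local-job load in any round is thus at most $q\sum_m9mB_m/P\le9q\Lambda^2M/P$. ∎

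### A.2 Proof of Theorem 4.1

The bounds on $R$ and $K$ follow from the schedule, Lemma A.3 and $P\le R$.

Let $T=qI$ and consider the unconditioned algorithm. Smoothness gives

$$
F(x_{t+1})\le F(x_t)-\gamma\|v_t\|+\gamma\|e_t\|+S\gamma^2/2.
$$

Summing over $t$, we obtain in every run

$$
V:=\frac1T\sum_{t<T}\|v_t\|\le\frac\Delta{\gamma T}+\frac{S\gamma}2+\frac1T\sum_{t<T}\|e_t\|\le\frac\epsilon2+\frac1T\sum_{t<T}\|e_t\|.
$$

Lemma A.2 gives $\|V\|_{L^2}\le0.7\epsilon$.

The output rule ensures $\|v_{\hat t}\|^2\le\|v_{t_1}\|\|v_{t_2}\|$ and $\|e_{\hat t}\|^2\le\|e_{t_1}\|^2+\|e_{t_2}\|^2$. The indices $t_1,t_2$ are independent of each other and of the trajectory. Hence $\mathbb E\|v_{\hat t}\|^2\le\mathbb EV^2$, and

$$
\mathbb E\|\nabla F(\hat x)\|^2\le\big(0.7+\sqrt2/5\big)^2\epsilon^2\le0.97\,\epsilon^2.
$$

Conditioning on acceptance multiplies the expectation of a nonnegative variable by at most $50/49$. The result is still at most $\epsilon^2$. ∎

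**Proof of Corollary 4.2.** The stated parameters satisfy (3). Substitute $1/q\le4N\epsilon/A+10\tau/S$ and $q\le A/(2N\epsilon)$ into Theorem 4.1. ∎

## B Proof of the Lower Bounds

The main instance has $k\asymp\epsilon^{-1}$ blocks, each with $k$ hidden directions that must be found in order. An outer call reveals a direction only if the worker has assembled a key specific to that task and block. Assembling a key takes about $k^2$ inner calls, and cannot begin before the previous block is finished.

### B.1 Construction

All implied constants are absolute. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\phi=1-\psi$. Fix a smooth nonincreasing function $\kappa$ with compactly supported derivative and $\kappa'=-2$ on $[-2,1]$. For $\ell\ge1$, let

$$
\rho_\ell(t)=\int_0^t\psi(s)\phi(s-5\ell)\,ds.
$$

Then $\rho_\ell=0$ on $(-\infty,0]$, $0\le\rho_\ell\le6\ell$, $0\le\rho_\ell'\le1$, and $\rho'_\ell=1$ on $[1,5\ell]$. For $a\in\mathbb R^k$, define

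$$
\chi_j(a)=\phi(a_j-2)\,\phi\Big(\sum_{i<j}\phi(a_i-3)\Big),\qquad
\mathcal U_j=\{a:a_j<3,\ a_i>3\text{ for all }i<j\}.
$$

**One block.** Let $u_1,\dots,u_k\in\{\pm D^{-1/2}\}^D$, where $D$ is chosen later. For $x=(x_1,\dots,x_k)\in(\mathbb R^D)^k$, put

$$
\nu_j=\sqrt{1+\|x_j\|^2},\qquad p_j=2\langle u_j,x_j\rangle-\nu_j.
$$

Direct calculation gives

$$
\|\nabla p_j\|\le3,\qquad\|\nabla^2p_j\|\le1/\nu_j,\qquad p_j\le\nu_j.\tag{10}
$$

Let $\ell_j=1$ for $j<k$ and $\ell_k=k$. With a constant $C$ fixed in Lemma B.3, define

$$
U=\sum_{j=1}^k\big[\nu_j-C\rho_{\ell_j}(p_j)\big],\qquad H_j=\chi_j(p_1,\dots,p_k)\,\kappa(p_j),\qquad H=\sum_{j=1}^kH_j.
$$

**The instance.** Take $k$ blocks, indicated by superscripts $b=1,\dots,k$, and set

$$
\theta_b(x)=\chi_b(p^1_k/k,\dots,p^k_k/k).
$$

A task is a list of *keys* $\xi=(\zeta^1,\dots,\zeta^k)$. Each key consists of $k^2$ *pieces* in $\mathbb R^D$, whose entries are independent and uniform on $\{\pm1/(k\sqrt D)\}$. Thus a piece has norm $1/k$ and a key has norm one.

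The inner sample $\eta$ is uniform on $\{1,\dots,k^2\}$, and $E_\eta$ sets every piece except piece $\eta$ to zero. All workers use

$$
\tilde g_\eta(x,\xi)=\Big(x,\ \big(k^2\theta_b(x)E_\eta\zeta^b\big)_{b=1}^k\Big),\qquad
\tilde f_\xi(x,y)=\sum_{b=1}^k\Big[U^b+\phi\big(8\|y^b-\zeta^b\|^2\big)H^b\Big].
$$

Since $\mathbb E_\eta[k^2E_\eta\zeta^b]=\zeta^b$, the objective is

$$
\tilde F=\sum_bU^b+W,\qquad W=\sum_b\phi\big(8(1-\theta_b)^2\big)H^b.
$$

### B.2 Proofs of the Intermediate Lemmas

**Lemma B.1.** *The sets $\mathcal U_j$ are disjoint, and $\chi_j$ vanishes with all its derivatives outside $\mathcal U_j$. We have $\chi_j(a)=1$ if $a_j\le2$ and $a_i\ge4$ for all $i<j$. The function $\chi_j$ is constant in each variable $a_i$ on $(-\infty,2]$. Its gradient and Hessian have norm $O(1)$.*

*Proof.* All but the last claim follow directly from the definitions. Let $s=\sum_{i<j}\phi(a_i-3)$ and $L=\sup|\phi''|$. Since $\phi\ge0$, we have $(\phi')^2\le2L\phi$. Hence $\|\nabla s\|^2\le2Ls$ and $\|\nabla^2s\|\le L$. The derivatives of $\phi(s)$ vanish unless $s<1$, so the chain and product rules give the last claim. ∎

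By Lemma B.1 and (10), the functions $H_j$ and $H$ have values, gradients and Hessians of size $O(1)$. These bounds do not depend on $C$.

**Lemma B.2.** *In one block:*

- *(i) If $1\le p_j\le5\ell_j$ for some $j$, then $\|\nabla U\|\ge C-1$.*
- *(ii) If $p_j<1$ and $p_i>5\ell_i$ for all $i<j$, then $\|\nabla(U+H)\|\ge1/4$.*

*Proof.* For $\mu\ge0$, let $G_\mu=(1+\mu)x_j/\nu_j-2\mu u_j$. Then $\|G_\mu\|\ge\mu-1$. In case (i), $\nabla_{x_j}U=G_C$.

In case (ii), $H=\kappa(p_j)$ near $x$. Thus $\nabla_{x_j}(U+H)=G_\mu$ with $\mu=C\rho'_{\ell_j}(p_j)-\kappa'(p_j)\ge0$. If $p_j\ge-2$, then $\mu\ge2$ and $\|G_\mu\|\ge1$.

If $p_j<-2$, then $p_j\ge-1-3\|x_j\|$ gives $\|x_j\|>1/3$. Moreover,

$$
\langle G_\mu,x_j\rangle=\frac{\|x_j\|^2}{\nu_j}+\mu\Big(-p_j-\frac1{\nu_j}\Big)\ge\frac{\|x_j\|^2}{\nu_j}.
$$

Therefore $\|G_\mu\|\ge\|x_j\|/\nu_j\ge1/\sqrt{10}$. ∎

**Lemma B.3.** *There are absolute constants $C$ and $C_1\ge1$ such that $\|\nabla\tilde F\|\ge1/4$ wherever $p^k_k<0$, and such that*

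$$
g_\eta(x,\xi)=\frac1k\tilde g_\eta\Big(\frac{kx}{C_1},\xi\Big),\qquad f_\xi(w)=\frac{\tilde f_\xi(kw)}{C_1k^2}\tag{11}
$$

*defines an instance of $\mathcal C(N,0)$.*

*Proof.* Lemma B.1 and (10) give $\|\nabla\theta_b\|=O(1/k)$. The Hessian of $\theta_b$ is the sum of a term of norm $O(1/k^2)$ and a block-diagonal term with blocks $k^{-1}(\partial_i\chi_b)\nabla^2p^i_k$. Such a block is nonzero only if $p^i_k>2k$, and then (10) gives $\|\nabla^2p^i_k\|\le1/(2k)$. Hence $\|\nabla^2\theta_b\|=O(1/k^2)$.

Near any point, at most one summand of $W$ is nonzero. So there is a constant $C_0$, independent of $C$, that bounds $|W|$, $\|\nabla W\|$ and $\|\nabla H\|$. Set $C=C_0+2$.

Suppose $p^k_k<0$, and let $b$ be the least index with $p^b_k\le5k$. If $1\le p^b_j\le5\ell_j$ for some $j$, then Lemma B.2(i) gives $\|\nabla\tilde F\|\ge C-1-C_0=1$. Otherwise $p^b_k<1$, so $\theta_b=1$ and $W=H^b$ near $x$. The least $j$ with $p^b_j\le5\ell_j$ then satisfies the hypothesis of Lemma B.2(ii). This proves the gradient bound.

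At any point, at most one $\theta_b$ has a nonzero value or derivative. Also $\|k^2E_\eta\zeta^b\|=k$. Thus $\tilde g_\eta$ has variance at most $k^2$, and its Jacobian has norm $O(1)$ and Lipschitz constant $O(1/k)$.

The Hessian of $\tilde f_\xi$ is block diagonal with norm $O(1)$, and its gradient has norm $O(k)$. Finally, $\nu_j\ge1$ and $\sum_j\ell_j\le2k$ give $\tilde F(0)-\inf\tilde F=O(k^2)$. Taking $C_1$ larger than these implied constants makes all six parameters of (11) at most one. ∎

From now on, let $k=\lfloor1/(6C_1^2\epsilon)\rfloor$, and take $\epsilon_0$ small enough that $k\ge2$. The objective of (11) is $F(x)=\tilde F(kx/C_1)/(C_1k^2)$. Thus $\|\nabla\tilde F\|\ge1/4$ corresponds to $\|\nabla F\|\ge3\epsilon/2$. The scaling is known to the algorithm, so we work with the unscaled oracles.

**An idealized oracle.** Draw all directions $u^b_j$ independently and uniformly. Call the directions and the pieces of all keys *secrets*.

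The idealized oracle discloses secrets as it answers. A secret is *known* to a query if, when the query was selected, the secret had been disclosed to the same worker, or to any worker in an earlier round. A key is *open* if more than half of its pieces are known. Let $\hat p^b_j=p^b_j$ if $u^b_j$ is known, and let $\hat p^b_j$ be identically zero otherwise.

- For an inner call with $(\hat p^1_k,\dots,\hat p^k_k)/k\in\mathcal U_b$, the oracle discloses piece $\eta$ of the task's key $\zeta^b$. Every inner call is answered with $\hat p$ in place of $p$.
- For an outer call, the oracle discloses each open key $\zeta^b$ of the task in full. For each such $b$, it also discloses $u^b_j$ if $(\hat p^b_1,\dots,\hat p^b_k)\in\mathcal U_j$. It answers with $\hat p$ in place of $p$ inside $\rho$ and $\chi$, and omits the terms $\phi(\cdot)H^b$ whose keys are not open.

Call a query *good* if $p^b_j<0$ for every unknown direction and, for an outer call, $\|y^b-\zeta^b\|^2>1/8$ for every key of the task that is not open. The output is treated as one more query, selected after the last round. By Lemma B.1 and the definitions of $\rho$ and $\phi$, the idealized and true answers to a good query agree.

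**Lemma B.4.** *Let $D=\lceil8\log(4k^2(NKR+1))\rceil$. If the algorithm achieves accuracy $\epsilon$ for every choice of directions, then with positive probability all its queries are good and $u^k_k$ is disclosed.*

*Proof.* Run the algorithm with the idealized oracle, and condition on its random bits and on all indices $\eta$. The choice of which secrets to disclose depends only on the query and on known secrets. The answer depends only on these and on the secrets just disclosed. Consequently, given the answers and disclosures available when a query is selected, the unknown secrets remain independent and uniform.

For an unknown direction, $p^b_j\ge0$ implies $\langle u^b_j,x^b_j\rangle>\|x^b_j\|/2$. By Hoeffding's inequality, this has probability at most $e^{-D/8}$.

A key that is not open has $n'\ge k^2D/2$ unknown entries. Independently, and with probability at least $1/2$, each contributes at least $1/(k^2D)$ to $\|y^b-\zeta^b\|^2$. A squared distance of at most $1/8$ allows at most $n'/4$ such contributions. By Hoeffding's inequality, this has probability at most $e^{-n'/8}\le e^{-D/8}$.

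Each query is therefore bad with probability at most $2k^2e^{-D/8}$. With probability at least $1/2$, all of the at most $NKR+1$ queries are good, and the idealized run equals the true run.

If $u^k_k$ were almost surely undisclosed on this event, the output would have $p^k_k<0$ there. Then $\mathbb E\|\nabla F(\hat x)\|^2\ge\frac12(3\epsilon/2)^2>\epsilon^2$. The same inequality would hold for some fixed choice of directions, a contradiction. ∎

### B.3 Proof of Theorem 5.1

Consider a run provided by Lemma B.4. Number its time slots $1,\dots,KR$, so that each worker makes at most one call per slot. Let $t_b$ be the first slot in which $u^b_k$ is disclosed to anyone, and set $t_0=0$.

Disclosing a direction of block $b$ requires an open key for that block. For $b\ge2$, disclosing a piece of such a key through an inner call requires knowledge of $u^{b-1}_k$. Hence all $t_b$ exist and are increasing. Put $d_b=t_b-t_{b-1}$.

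A block-$b$ key first becomes open only after its owner has made more than $k^2/2$ inner calls for that task, all after slot $t_{b-1}$. Therefore

$$
\text{by slot }t_b,\text{ each worker owns at most }2d_b/k^2\text{ open keys for block }b.\tag{12}
$$

**Parts (a) and (d).** At least one key is opened in each block. By (12), $d_b\ge k^2/2$, so $KR\ge\sum_bd_b\ge k^3/2$. If all inner calls for a task fall within one round, opening a key requires $K>k^2/2$.

**Part (c).** Fix $b$, and start from a call that discloses $u^b_k$ in slot $t_b$. When this call was selected, $u^b_{k-1}$ was known to it. Choose an earlier call that disclosed $u^b_{k-1}$, either on the same worker or in an earlier round. Continue backwards to $u^b_1$.

This gives $k$ outer calls, each selected after the preceding one was answered. Since the algorithm is single-use, they belong to $k$ different tasks. Each has an open block-$b$ key, so each lies in $(t_{b-1},t_b]$.

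Let $r_b$ be the number of rounds that meet this interval. The worker can change along the chain only when the round changes. At most $\min\{N,r_b\}$ workers are thus involved, and (12) gives

$$
k\le\min\{N,r_b\}\cdot\frac{2d_b}{k^2}.
$$

Consecutive intervals share at most one round, so $\sum_br_b\le R+k$. Cauchy–Schwarz gives $\sum_b1/r_b\ge k^2/(R+k)$. It follows that

$$
KR\ge\frac{k^3}2\sum_{b=1}^k\frac1{\min\{N,r_b\}}\ge\frac{k^4}{2\min\{N,1+R/k\}}.
$$

Since $k=\Theta(\epsilon^{-1})$ and $\mathcal C(N,0)\subseteq\mathcal C(N,\tau)$, this proves (a), (c) and (d).

**Part (b).** Assume $\tau>0$. We use one block, no keys, and a new value of $k$.

Split the workers into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, responsible for even and odd $j$ respectively. If worker $n$ is responsible for $j$, let $\alpha^n_j$ be $N$ divided by the size of its group. Otherwise let $\alpha^n_j=0$. Thus $\alpha^n_j\le3$, and the functions

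$$
\tilde f^n=U+\sum_j\alpha^n_jH_j
$$

have average $U+H$. For an absolute constant $C_2$, they are $C_2$-smooth and $C_2\sqrt k$-Lipschitz, and their average has initial gap at most $C_2k$. Set

$$
s=\frac{24C_2\epsilon}{\tau},\qquad k=\Big\lfloor\frac{\tau}{144C_2^2\epsilon^2}\Big\rfloor,\qquad g^n(x)=x,\qquad f^n(x)=6\epsilon s\,\tilde f^n(x/s).
$$

If $k=0$, the claim follows from $R\ge1$. Otherwise each $f^n$ is $(\tau/4)$-smooth and $1$-Lipschitz, and the initial gap is at most one. The instance thus lies in $\mathcal C(N,\tau)$.

If $p_k<0$, apply Lemma B.2 to the least $j$ with $p_j\le5\ell_j$, using $\|\nabla H\|\le C_0$ in case (i). This gives $\|\nabla(U+H)\|\ge1/4$, which corresponds to $\|\nabla F\|\ge3\epsilon/2$.

Use the idealized oracle that discloses $u_j$ to worker $n$ when $(\hat p_1,\dots,\hat p_k)\in\mathcal U_j$ and $\alpha^n_j\ne0$. The proof of Lemma B.4, with the keys omitted, shows that some run discloses $u_k$.

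Disclosing $u_{j+1}$ requires knowledge of $u_j$, and no worker is responsible for both. The largest disclosed index therefore grows by at most one per round. Hence $R\ge k$. ∎

### B.4 Proof of Corollary 5.2

The lower bound follows from Theorem 5.1(a) and (c).

For the upper bound, we have $S=2$ and $A=\Delta=1$. Take $q=\lceil64/(\epsilon^2\bar R)\rceil$, and let $P$ be the largest power of two not exceeding $\min\{N,1+1/(2q\epsilon)\}$. Then $(P-1)q\le1/(2\epsilon)$ and $(q-1)\tau\le64/320=S/10$, so (3) holds. Moreover,

$$
R=2I+P-1\le\frac{\bar R}2+2+\frac{\epsilon\bar R}{128}\le\bar R.
$$

Since $q\le2\max\{1,64/(\epsilon^2\bar R)\}$, we have $P=\Omega(\min\{N,1+\epsilon\bar R,\epsilon^{-1}\})$. Also $Pq\le q+1/(2\epsilon)=O(\epsilon^{-2})$, so $R=O(1/(q\epsilon^2))$. Theorem 4.1 now gives $KR=O(\epsilon^{-4}\log^2(1/\epsilon)/P)$. ∎
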